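# Exact Joint Optimization of an Image and Its Morphological Wavelet Tree: Upper and Lower Bounds

Claude

*Autonomous unpublished manuscript*

***Abstract*—Xiang and Ramadge proposed to denoise an image by minimizing a morphological Haar objective over both the estimate and its dyadic tree. Each variable can be optimized in polynomial time when the other is fixed. We determine the complexity of the joint problem. For $N$ pixels in any fixed dimension, an exact minimizer can be found in time $\exp\exp(O(\sqrt{\log N\log\log N}))$ times a polynomial in the input length. Under the Exponential Time Hypothesis (ETH), this is optimal for 2D images, up to the constant in the top exponent. Hence, under ETH, the 2D decision problem is neither in P nor NP-hard. The same expression gives, unconditionally, the worst-case number of trees needed to be optimal for every range of gray values in 2D. The lower bounds concern exact solutions and use images with very finely spaced gray levels.**

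***Index Terms*—Morphological wavelets, dyadic trees, image denoising, dynamic programming, computational complexity.**

## I. Introduction and Prior Work

An adaptive denoiser chooses a representation together with its estimate. In the framework of Xiang and Ramadge [1], the data are a noisy image $y$, and the unknowns are an image $f$ and a dyadic tree $T$:

$$\text{minimize}\quad J(f,T)=\|f-y\|_2^2+\sum_{R\in T}w_R\big(\max_R f-\min_R f\big).\tag{1}$$

The weight $w_R>0$ depends only on the depth of the node $R$. The penalty is a weighted $l_1$ norm of the max and min morphological Haar coefficients [2]. In [1], the best $T$ for a given $f$ is found by dynamic programming, the best $f$ for a given $T$ by cone programming, and the two steps are alternated. Global optimality is not claimed. We ask whether an efficient exact method can replace this iteration.

For the closest relatives of (1) it can. With ordinary Haar coefficients, or with a penalty on the number of leaves, the optimal costs of two sibling boxes do not interact. One best subtree per box then suffices, as in best-basis selection and dyadic CART [3]–[5]. In (1), siblings interact through two real numbers, the minimum and maximum of $f$ on their parent. The best subtree depends on both.

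Our main contribution is to measure the cost of this interaction. For 2D images it is

$$\exp\exp\big(\Theta(\Lambda(N))\big),\qquad \Lambda(N)=\sqrt{\log N\log\log N}.$$

This holds unconditionally for the number of subtrees needed, and under ETH for the running time. The expression exceeds every quasi-polynomial, yet it is $\exp(N^{o(1)})$. We know of no earlier lower bound or subexponential exact algorithm for (1).

Several ideas come from earlier work. Our fixed-tree lemma is a version of the composition of proximal maps of Jenatton et al. [6], applied to a range penalty studied by Bach [7]. The upper bound uses Topkis's lattice exchange argument [8]. Counting optimal structures as a parameter varies is classical for shortest paths, where the answer is quasi-polynomial [9], [10]. Piecewise quadratic value functions also appear in quadratic programming on trees and on graphs of small treewidth [11], [12]. There the graph is given, whereas here the tree is unknown and has logarithmic depth.

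Section II gives the background and Section III states the results. Sections IV and V establish the upper and lower bounds, and Section VI concludes. The lemmas are proved in the appendices.

## II. Background

### A. Boxes and Trees

The pixels form the grid $\{0,\dots,2^m-1\}^d$, so $N=2^D$ with $D=dm$. A *box* is a product of dyadic intervals, and there are at most $2^dN$ boxes. A box with $2^h$ pixels has height $h$ and depth $D-h$. A *tree* on a box bisects it recursively, along any axes, down to single pixels. We use $J$ also for the objective restricted to a box. Implied constants may depend on $d$.

We write $w_k$ for the weight at depth $k$. By [1, Theorem 6], the choice $w_k=\lambda(2\alpha_{k+1}-\alpha_k)$ turns (1) into problem (33) of [1]. Condition A of that paper says exactly that these weights are positive.

### B. Denoising on a Fixed Tree

Start from $y$ and visit the non-leaf nodes of $T$ from the bottom up. Let $g$ be the current values on the node $R$, with mean $\bar g$. If $\sum_R|g-\bar g|\le w_R$, replace them by $\bar g$. Otherwise clip them to the interval $[a,b]$ defined by $\sum_R(a-g)_+=\sum_R(g-b)_+=w_R/2$. Call the final image $f^T$.

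**Lemma 1.** *For every $f$,*
$$J(f,T)\ge\|y\|_2^2-\|f^T\|_2^2+\|f-f^T\|_2^2,$$
*with equality if $f$ is a nondecreasing function of $f^T$.*

The proof is in Appendix A.

### C. Gray Ranges and Dictionaries

For $a\le b$, let $V_T(a,b)$ be the minimum of $J(f,T)-\|y\|_2^2$ subject to $a\le f\le b$. By Lemma 1, the minimizer is $f^T$ clipped to $[a,b]$, and

$$V_T(a,b)=\sum_x\big[(a-f^T_x)_+^2+(f^T_x-b)_+^2-(f^T_x)^2\big].\tag{2}$$

So $V_T$ is convex and *separable*, meaning a function of $a$ plus a function of $b$. Each summand has at most $N+1$ quadratic pieces. The value $V_T(a,a)$ does not depend on $T$, and $V_T(0,0)=0$. If the root has weight $w$ and subtrees $T_0,T_1$, then

$$V_T(a,b)=\min_{a\le a'\le b'\le b}W_T(a',b'),\qquad W_T(a,b)=w(b-a)+V_{T_0}(a,b)+V_{T_1}(a,b).\tag{3}$$

A *dictionary* for a box is a family of trees that contains a minimizer of $V_T(a,b)$ for every $a\le b$.

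### D. Standard Tools

We use two published results.

* **Davenport–Schinzel bound** [13]. A sequence on $n\ge2$ symbols with no equal neighbors and no alternating subsequence of length six has length $O(n\log n)$.
* **Cylindrical decomposition** [14]. Given $n\ge2$ polynomials of degree at most two in two variables, either axis can be cut into $n^{O(1)}$ intervals, possibly points, over each of which the set of sign vectors on the perpendicular line is constant. For rational coefficients, the sign vectors can be listed in polynomial time.

ETH [15] implies that 3-SAT on $n$ variables has no algorithm running in time $2^{o(n)}$.

## III. The Complexity of Joint Denoising

For rational data and weights, let $P$ be the input length in bits.

**Theorem 1.** *Fix $d$. For every image and all positive weights, every box has a dictionary of size at most $\exp\exp(O(\Lambda(N)))$. For rational input, an exact minimizer of (1) can be computed in time $\exp\exp(O(\Lambda(N)))\,P^{O(1)}$.*

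**Theorem 2.** *Let $d=2$. There is an absolute constant $c_0>0$ with the following properties.*

*(a) For every large $N=4^m$ and all positive weights, there is an image for which every dictionary of the whole grid has at least $\exp\exp(c_0\Lambda(N))$ trees.*

*(b) Fix any positive rational weights computable in time $N^{O(1)}$. Under ETH, no algorithm solves (1) exactly for all rational images in time $\exp\exp(c_0\Lambda(N))\,P^{O(1)}$.*

Part (b) covers the weights of [1], where $\alpha_0=0$ and $\alpha_k=2^{-(1-s)k}$, whenever $\lambda>0$ and $2^s\in(1,2]$ are rational. In particular it covers the CART case $s=1$.

**Corollary 1.** *For $d=2$, deciding whether the optimum of (1) is at most a given rational is in NP. Under ETH it is neither in P nor NP-hard.*

*Proof:* By Lemma 1 the tree is a certificate. The reduction for Theorem 2(b) uses only the decision problem. If that problem were NP-hard, Theorem 1 would solve 3-SAT in time $\exp(n^{o(1)})$. ■

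The difficulty disappears when the output has few gray levels.

**Proposition 1.** *Over images $f$ taking values in $Q$ prescribed levels, (1) can be solved with $O(NQ^2)$ arithmetic operations. If the levels have spacing $\gamma$ and cover the range of $y$, the result is within $N\gamma^2/4$ of the unrestricted optimum.*

*Proof:* Tabulate the optimal cost for each box and each pair of levels $a\le b$. As in (3), an entry is the least of the $d$ costs of splitting with range $[a,b]$ and the entries obtained by moving one endpoint inward by one level. For the error bound, round an optimal $f^T$ to the nearest levels and apply Lemma 1. ■

## IV. A Subexponential Exact Algorithm

### A. Canonical Trees

Number the boxes by distinct positive integers $\iota(R)$, and give a tree the *key* $\sum_{R\in T}2^{\iota(R)}$. The *canonical* tree at $(a,b)$ is the minimizer of $V_T(a,b)$ with the least key. The canonical trees form a dictionary. In (3), the subtrees of a canonical tree are canonical at every optimal $(a',b')$, since otherwise we could replace one of them.

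We also need a version with the upper endpoint pinned:
$$X_T(a,b)=\min_{a\le a'\le b}W_T(a',b).$$
Define *$X$-canonical* trees in the same way. Their subtrees are again canonical. Since $V_T(a,b)=\min_{a\le b'\le b}X_T(a,b')$, a tree that is canonical at $(a,b)$ is $X$-canonical at some $(a,b')$.

Fix $N$ and $d$, and take maxima over all images, weights and boxes of height at most $h$. Let $M_h$ be the largest number of canonical trees. Let $K_h$ be the largest number of $X$-canonical trees on a line $a=\text{const}$, with $K_0=1$. Then $K_h$ bounds the number of canonical trees on such a line. Replacing $y$ by $-y$ shows that it also bounds their number on a line $b=\text{const}$.

### B. Counting on Lines and in the Plane

**Lemma 2.** *For $1\le t<h\le D$,*
$$\log K_h\le\log K_{h-1}+O(2^t+D+\log M_{h-t}).$$

**Lemma 3.** *For $1\le h\le D$, $\;M_h\le(NK_h)^{O(h)}$.*

These are proved in Appendices B and C. Combining two dictionaries could in principle square the count at every level. Lemma 2 shows that the growth on a line is instead governed by boxes $t$ levels lower.

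*Proof of Theorem 1:* For $h\le t$, both counts are at most $d^{2^t}$. For $h>t$, summing Lemma 2 and applying Lemma 3 gives
$$\log M_h\le CD^2(2^t+D+\log M_{h-t}).$$
Hence $\log M_D\le 2^tD^{O(D/t+1)}$. Taking $t=\lceil\sqrt{D\log D}\,\rceil$ proves the size bound.

The algorithm processes boxes by increasing height. It joins the canonical trees of the children in all possible ways, which gives at most $dM_D^2$ candidates. It computes $f^T$, and hence $V_T$, for each candidate. It then uses cylindrical decomposition to retain those that are canonical somewhere. At the root it returns a pair $(f^T,T)$ with largest $\|f^T\|_2$. This pair is optimal by Lemma 1, because a globally optimal tree is canonical for a wide range $[a,b]$. All coefficients have polynomial bit length, so the time is $(M_DP)^{O(1)}$. ■

## V. Hard Images in Two Dimensions

### A. Images That Evaluate Formulas

Put $\epsilon=1/(10N)$ and $\Omega=[-\epsilon,\epsilon]$. We write a gray range as $[-1-u,\,1+v]$ with $u,v\in\Omega$. A *formula* is a function on $\Omega^2$ built by the rules below. Its *shape* is its syntax tree with the atom coefficients erased. Each formula has *curvatures* $(c_u,c_v)$, which depend only on its shape.

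1. An *atom* $e_0+e_1u+e_2v$ has curvatures $(8,8)$.
2. In a sum $\phi_1+\phi_2$, curvatures add.
3. If $\phi_1,\phi_2$ have the same shape and curvatures $(c_u,c_v)$, then $\min(\phi_1,\phi_2)$ has curvatures $(c_u+4,c_v+4)$.
4. If $\phi$ has curvatures $(c_u,c_v)$, its *release*
$$\mathsf R_u\phi(u,v)=\min_{-\epsilon\le u'\le u}\big[(c_u+4)u'^2+\phi(u',v)\big]$$
has curvatures $(4,c_v+8)$. We call $c_u+4$ the release constant. The release $\mathsf R_v$ is symmetric.

Multiplying $y$ and the weights by a common factor rescales (1), so we may assume that all $w_k\ge10N$.

**Lemma 4.** *Let $\phi$ have depth at most $H$, and let $N=4^m\ge16^{H+2}$. Then all its curvatures and release constants lie in $[4,N]$. Suppose that the absolute values of its atom coefficients sum to at most $\epsilon^2$, and put $\Phi=c_uu^2+c_vv^2+\phi$. There are a constant $\kappa$ and two images such that, respectively,*

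$$\min_TV_T(-1-u,1+v)=\kappa+\Phi(u,v)-8(2+u+v)\quad\text{on }\Omega^2,\tag{4}$$

$$\min_{f,T}J(f,T)=\|y\|_2^2+\kappa+\min_{\Omega^2}\Phi.\tag{5}$$

*For rational weights and coefficients, they can be computed in time polynomial in $N$, the input length and the number of bits requested.*

Appendix D gives the construction. A minimum is implemented by the choice between a horizontal and a vertical cut.

### B. Reading Many Bits from One Endpoint

Let $r$ be large, $L=r^r$, and $H=\lceil Cr^2\log r\rceil$ for a sufficiently large absolute constant $C$. Let $N\ge16^{H+2}$, and put
$$\beta=N^{-6},\qquad \tau_i=\beta^{5^iL}\quad(0\le i\le r).$$
A *code* of rank $i$ and length $n\le L$ is a set
$$\mathcal C=\Big\{z_0-\sum_{p\in E}\eta_p\tau_i\beta^p:\ \eta_p\in\{0,1\}\Big\},\qquad E\subset\{1,\dots,n\}.$$
Distinct bit strings give points at least $\Delta=\tau_i\beta^n$ apart, and we call $\Delta$ the *spacing*. Fixing some bits gives another code of the same rank and length.

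Let $\mathcal C\subset[-\rho,0]$. A formula $G$ *reads $\mathcal C$ in $v$ with strength $c$ and floor $\rho$* if

$$cv^2+G(u,v)\ge c\min\{\operatorname{dist}(v,\mathcal C),\Delta/8\}^2\quad\text{on }\Omega^2,\tag{6}$$

with equality whenever $\operatorname{dist}(v,\mathcal C)\le\Delta/8$ and $u\ge-\rho$. Reading in $u$ is symmetric.

**Lemma 5.** *For each $i\le r$ there is a shape of depth $h_i=O(1+ir+i^2\log r)$ with the following property. Let $c\in[1/N,N]$ and $\beta\le\rho\le2^{-h_i}N\beta$. Every code of rank $i$ and length $r^i$ in $[-\rho,0]$ has a reader of this shape, with strength $c$, floor $\rho$, and atom coefficients at most $2N^2\beta$ in absolute value.*

The proof, in Appendix E, uses each endpoint as working space for reading the other. The depth needed for $L$ bits is only $O(\log^2L/\log\log L)$.

### C. Proof of Theorem 2

For $N=16^{H+2}$ we have $\Lambda(N)=O(r\log r)=O(\log L)$. The same holds for any large $N=4^m$ if we take the largest admissible $r$. Let $\mathcal C$ be the code of rank $r$ and length $L$ with $z_0=0$ and all bits free. We use floor $\beta$. The formulas below have at most $2^H\le N$ atoms, so their coefficients sum in absolute value to at most $6N^3\beta\le\epsilon^2$.

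*(a)* Let $\phi$ read $\mathcal C$ with strength equal to its own curvature $c_v$. This is not circular, because $c_v$ depends only on the shape. Near each $z\in\mathcal C$ we have $\Phi(0,v)=c_v(v-z)^2$. Thus (4) has $2^L$ distinct quadratic pieces on the line $u=0$. By (2), one tree supplies at most $N+1$ of them. Every dictionary therefore has at least $2^L/(N+1)$ trees, which gives (a).

*(b)* Take a 3-SAT instance on $n$ variables, and choose the least $r$ with $L\ge n$. Then $L=n^{1+o(1)}$, and there are $k\le8L^3$ distinct clauses. For each literal, take a reader of the subcode of $\mathcal C$ on which that literal is true. For each clause, take a balanced minimum of four such readers, repeating a literal. Let $\phi$ be the balanced sum over the clauses. Give every reader strength $c_v/k$, where $c_v$ is the curvature of $\phi$.

By (6), $\Phi\ge0$, and $\Phi(0,z)=0$ if $z$ encodes a satisfying assignment. Suppose instead that the instance is unsatisfiable. Any $v$ is within $\Delta/8$ of at most one codeword, so some clause has all its subcodes farther than $\Delta/8$ from $v$. Hence $\min\Phi\ge\Delta^2/(64N)$.

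Equation (5) separates the two cases. Since $\log(1/\Delta)\le N^{O(1)}$, and $(\min J)^{1/2}$ is 1-Lipschitz in $y$, rounding the image and the decision threshold to $N^{O(1)}$ bits preserves the separation. For small enough $c_0$, the algorithm in (b) would decide satisfiability in time $\exp(\sqrt L)N^{O(1)}=2^{o(n)}$. ■

## VI. Conclusion

Under ETH, no refinement of the alternating method of [1] can guarantee the exact optimum for all 2D images in quasi-polynomial time. The best possible time is $\exp\exp(\Theta(\Lambda(N)))$, apart from polynomial factors, and a dynamic program over dictionaries attains it. We have not determined the constant in the top exponent. The obstruction concerns exact optimization: with a fixed palette, Proposition 1 finds the global optimum in $O(N)$ operations.

## Appendix A: Proof of Lemma 1

Let $r_R$ be the vector of values before the step at $R$ minus those after it. It has sum zero and $\|r_R\|_1\le w_R$. Therefore
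$$2\langle r_R,f\rangle\le w_R(\max_Rf-\min_Rf).$$
Suppose that $f$ is a nondecreasing function of $f^T$. Later steps act on $R$ by nondecreasing maps, so $f|_R$ is a nondecreasing function of the output of this step. If the step averaged, both sides vanish. If it clipped, $r_R$ has mass $w_R/2$ on maximizers of $f|_R$ and mass $-w_R/2$ on minimizers. Equality holds in both cases.

Now sum over $R$, use $\sum_Rr_R=y-f^T$, and add $\|f-y\|_2^2$. □

## Appendix B: Proof of Lemma 2

Fix a box $B$ of height $h$ and a value $a$. Put $M=M_{h-t}$, and call the sub-boxes of height $h-t$ *bottom boxes*.

**A grid.** Consider all differences $\delta=V_S-V_{S'}$ between canonical trees on a common bottom box. There are at most $2^dNM^2$ of them. Each is separable and vanishes on the diagonal, so it has the form $g(b)-g(a)$, where $g$ has $O(N)$ quadratic pieces.

Mark $(NM)^{O(1)}$ points so that each $g$ is constant or strictly monotone between consecutive marks. The marks and the complementary open intervals partition $\mathbb R$. A *cell* is a product $I\times I'$ of two parts with $I\le I'$. On a diagonal cell, the sign of $\delta$ depends only on whether the two endpoints are equal.

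An off-diagonal cell has two lattice orders, indexed by $\sigma=\pm1$:
$$(a_1,b_1)\preceq(a_2,b_2)\iff \sigma a_1\le\sigma a_2\ \text{ and }\ b_1\le b_2.$$
Each $\delta$ is monotone for at least one of them. If it is monotone for only one, it is strictly monotone in each variable.

Take two such differences that require opposite orders on a cell. Extend their univariate summands to monotone bijections of $\mathbb R$. Their zero sets become the graphs of an increasing and a decreasing bijection, which meet at one point. In each open quadrant about that point, one of the two differences has constant sign. Mark both coordinates of the point, for every such pair and every cell.

There are still $(NM)^{O(1)}$ marks. Each new off-diagonal cell now has an order for which *every difference is monotone or has constant sign*. On cells with a one-point side this is automatic.

**Types.** For each $X$-canonical tree $T$ on our line, fix one $b$ at which it is $X$-canonical. Use (3) to give its nodes of height greater than $h-t$ nested optimal ranges $(a_R,b_R)$, with $a_B\ge a$ and $b_B=b$.

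The *core* consists of those nodes whose range lies in the same cell $I\times I'$ as that of $B$. By nesting, it is closed under taking ancestors. An *attachment* is a non-core child $A$ of a core node. It is a bottom box, or a *left exit* with $a_A\notin I$, or otherwise a *right exit* with $b_A\notin I'$. There are at most $2^t$ attachments. If $\pi_A$ is the range of the parent of $A$, then $T|_A$ is canonical at $\pi_A$ and

$$X_T(a,b)=\sum_{R\in\text{core}}w_R(b_R-a_R)+\sum_AV_{T|_A}(\pi_A).\tag{7}$$

The *type* of $T$ records the cell, the core, and the kinds of the attachments. There are at most $(NM)^{O(1)}(d+3)^{2^t}$ types.

If $I=I'$, there are no exits, and each bottom box has at most two canonical trees on the cell. Such a type contains at most $2^{2^t}$ trees.

Assume now that $I<I'$. For a left exit, $a_A\ge\sup I$. Raising the first coordinate of $\pi_A$ to $\sup I$ therefore preserves both the value of its subtree and the fact that this subtree is canonical. The same holds for a right exit when the second coordinate is lowered to $\inf I'$.

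**Exchange.** Let $T,T'$ have the same type and parameters $b<b'$. We build two trees $T^-,T^+$ on their common core. At each core node, give $T^-$ the meet of the two ranges and $T^+$ their join. This preserves nesting, the root constraints at $b$ and $b'$, and the total of the first sums in (7). The ranges remain valid because $I<I'$.

At an attachment, let $S,S'$ be the two subtrees and $\pi,\pi'$ the parent ranges, with meet $\pi^-$ and join $\pi^+$. We give $S$ to $T^-$ and $S'$ to $T^+$ unless a *swap* is specified below.

* *Left exit.* Swap if $\pi$ has the strictly larger second coordinate. Each subtree then keeps its upper constraint, and its lower constraint stays in $I$. Its cost does not increase.
* *Right exit.* Likewise, swap if the first coordinate of $\pi$, multiplied by $\sigma$, is strictly larger.
* *Bottom box.* If $S=S'$, separability preserves the total cost. Otherwise $\delta=V_S-V_{S'}$ cannot have constant sign, because $S$ is preferred at $\pi$ and $S'$ at $\pi'$. So $\delta$ is monotone and nonconstant. Swap if it is nonincreasing. The new total is $V_{S'}(\pi)+V_{S'}(\pi')+\delta(\pi^*)$, where $\pi^*=\pi^+$ after a swap and $\pi^*=\pi^-$ otherwise. Since $\delta(\pi^*)\le\delta(\pi)$, the total does not increase.

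It follows that
$$X_{T^-}(a,b)+X_{T^+}(a,b')\le X_T(a,b)+X_{T'}(a,b').$$
Both new trees are therefore optimal. The sum of their keys is unchanged, so canonicity forces $T^-=T$ and $T^+=T'$. Thus *no swap occurs at an attachment where $S\ne S'$*.

**Counting.** List the trees of one type by increasing $b$, and follow one attachment. For a bottom box, an earlier value function minus a different later one is nondecreasing and nonconstant on the cell. So a subtree cannot return after being replaced, and there are at most $M$ runs.

For an exit, the subtree is canonical on a fixed axis-parallel line, and each change moves in a fixed direction along that line. The number of runs is therefore at most the number of runs of canonical trees on the line.

To bound the latter, use as symbols the at most $(N+1)K_{h-1}$ quadratic pieces of those trees. On the common interval of two pieces, the preference changes at most twice, including ties. An alternating subsequence thus has length at most five. The Davenport–Schinzel bound and $K_{h-1}\le d^N$ give at most $N^{O(1)}K_{h-1}$ runs.

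Consecutive trees in the list differ at some attachment. Hence an off-diagonal type has at most $2^t(M+N^{O(1)}K_{h-1})$ trees. Summing over all types proves the lemma. □

## Appendix C: Proof of Lemma 3

Put $K=K_h$. The functions $V_T$ are piecewise quadratic on a grid of $O(N)$ axis-parallel lines. So are the $X_T$, because the minimizing $a'$ can be taken to be the projection of a fixed number onto $[a,b]$.

Suppose that the half-plane $a\le b$ is cut into $n$ axis-parallel strips of one direction, each with at most $k$ canonical trees. Apply cylindrical decomposition to each strip and overlay the results. This gives $n(Nk)^{O(1)}$ perpendicular strips, in each of which all lines along the strip carry the same set of canonical trees. The same holds for $X$-canonical trees. Call this operation *turning*.

We show by induction on $j\le h$ that a box of height $j$ admits $(NK)^{O(j)}$ strips in $b$, each with at most $K$ canonical trees. For $j=0$ this is immediate.

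For the inductive step, overlay the strips of the at most $2d$ possible children. Each resulting strip has at most $dK^2$ $X$-canonical trees, since their subtrees are canonical at a point with the same $b$. Turn once. By the definition of $K$, each strip in $a$ has at most $K$ $X$-canonical trees, and these include all its canonical trees. Turn again. Each strip in $b$ now has at most $K$ canonical trees.

The number of strips has grown by a factor $(NK)^{O(1)}$. This completes the induction and proves the lemma. □

## Appendix D: Proof of Lemma 4

### A. Layouts and Legal Trees

A *tile* is a $4\times4$ box with data
$$\begin{pmatrix}Y+\xi&-Y+\xi&-\xi&-\xi\\-Y+\xi&Y+\xi&-\xi&-\xi\\-\xi&-\xi&Y+\xi&-Y+\xi\\-\xi&-\xi&-Y+\xi&Y+\xi\end{pmatrix}.$$
We fill dyadic squares recursively using three layouts.

* A *single* layout has one occupied dyadic sub-square, which may be a tile.
* A *diagonal* layout occupies two opposite quadrants.
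* A *switch* divides the square into a $4\times4$ array, indexed from zero, and occupies the sub-squares $(0,2)$, $(2,0)$ and $(3,3)$.

Pixels outside the tiles are *background* and have value zero. Distinct tiles share no row or column, so every box not contained in a tile contains a background pixel. Such a box meets each tile in full rows or full columns, and therefore has data sum zero. In the procedure of Lemma 1, a step at a zero-sum node leaves zero values unchanged. Thus $f^T$ vanishes on the background for every $T$.

Call a tree *legal* if its nodes include all squares of the layout, all tiles, and the four $2\times2$ blocks of each tile. We claim that for $a\le0\le b$, the minimum of $V_T(a,b)$ is attained by a legal tree.

Given $T$ and its optimal image $f$, choose a tree $T'$ containing all layout squares and tiles. Inside a tile, let its nodes be the nonempty intersections of the tile with nodes of $T$. At a switch, $T$ contains at most one of the two halves that cover $(3,3)$. If it contains one, include that half in $T'$.

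The tile pixels of any $R\in T$ then lie in a single node of $T'$ of the same depth. For two pixels in one tile, this follows from the intersection rule. For two pixels in different tiles, their smallest common box is a layout square or one of the switch halves just mentioned, and it is contained in $R$. In the second case, either $R$ is that half or the switch square has depth at least that of $R$. In every case some node of $T'$ at least as deep as $R$ contains both pixels.

If $R$ lies inside a tile, it is itself a node of $T'$. Otherwise $f$ vanishes somewhere on $R$, and its oscillation there is $\max_Rf_++\max_R(-f)_+$. This quantity is subadditive under unions and ignores background pixels. So at every depth the penalty of $T'$ is at most that of $T$.

Finally, suppose that a half of a tile is cut into two $1\times4$ strips. The procedure of Lemma 1 treats these strips identically. For every range, the optimal image on this half therefore agrees on its two $Y+\xi$ positions, on its two $-Y+\xi$ positions, and on the other four. Cutting into $2\times2$ blocks instead, with the same pixel pairs, does not increase the penalty. By (3), the claim follows.

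### B. Passing Through a Node

Say that a subtree *carries $Z$ with tension $\Theta$* if
$$V_T(-1-u,1+v)=Z(u,v)-\Theta(2+u+v)\quad\text{on }\Omega^2.$$
All functions $Z$ below have slopes of absolute value at most $8$ in each variable. At a zero-sum node the optimal range contains zero, so (3) minimizes over $-1\le u'\le u$ and $-1\le v'\le v$. Background boxes contribute zero.

Suppose that the children of such a node of weight $w$ together carry $Z$ with total tension $w+\Theta$.

* *Transmission.* If $\Theta\ge8$, then $W_T$ is nonincreasing in $u$ and $v$ on $\Omega^2$. By convexity and separability it is nonincreasing on $[-1,\epsilon]^2$. The node carries $Z$ with tension $\Theta$.
* *Collapse.* If $w+\Theta=8$, the slopes of $W_T$ on $\Omega^2$ are at least $10N-16$. By (2) its second derivatives are at most $2N$, so it is increasing on $[-1,\epsilon]^2$. The optimal range is $\{0\}$, and the node contributes zero.

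### C. Tiles

Let $|\mu|\le1$, $|\zeta|\le3$ and $\Theta\ge8$. Set $\xi=\zeta/8$, $Y'=1+(\Theta-\mu)/8$, and
$$Y=Y'+w_{D-1}/2+w_{D-2}/4+w_{D-3}/4+w_{D-4}/8.$$
On a legal tree, the four levels of clipping reduce $Y$ to $Y'$ and leave the entries $-\xi$ unchanged. We have $Y'-|\xi|>1+\epsilon$ and $|\xi|<1-\epsilon$. By (2), the tile carries
$$t_{\mu,\zeta}=4u^2+4v^2+\mu(2+u+v)+\zeta(u-v)-8-\zeta^2/8$$
with tension $\Theta$. A tile in the corner of a larger square does the same for that square if we add the intervening weights to its tension.

### D. Gates

A *branch* $\psi$ of $\phi$ replaces each binary minimum by one of its operands. Then $\phi$ is the minimum of its branches. By induction, each branch satisfies

$$\psi\ge-\epsilon^2\ \text{ on }\Omega^2,\qquad\psi(0,0)\le\epsilon^2.\tag{8}$$

Let $\phi$ have depth $h$ and let $\Theta\ge8$. We fill any square of side at least $8\cdot4^h$ so that its legal trees carry, with tension $\Theta$, exactly the functions

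$$Z_\psi=\kappa+c_uu^2+c_vv^2+\psi,\tag{9}$$

where $\kappa$ depends only on the shape.

In the construction, the curvature in one variable plus all release constants for that variable is at most four times the number of tiles, hence at most $N/4$. This proves the first assertion of the lemma. It also bounds the slopes of (9) by $\epsilon^2+\epsilon N/2<1/10$. Let $k$ be the depth of the square being filled.

*Sum.* Use a diagonal layout and give each operand tension $w_{k+1}+(\Theta+w_k)/2$. Transmission through the halves and then the square gives the sum with tension $\Theta$.

*Atom.* Sum the tiles $t_{\mu,\zeta_1}$ and $t_{0,\zeta_2}$, where
$$\mu=\frac{e_1+e_2}2,\qquad\zeta_1+\zeta_2=\frac{e_1-e_2}2,\qquad\zeta_1^2+\zeta_2^2=8(1+2\mu-e_0).$$
There is a real solution with $(\zeta_1,\zeta_2)$ close to $(2,-2)$. The sum is $-17+8u^2+8v^2+e_0+e_1u+e_2v$.

*Minimum.* Use a switch. Place the operands at $(0,2)$ and $(2,0)$, and a tile $t_{0,0}$ in $(3,3)$. Every legal tree separates the three by depth $k+2$. Choose their tensions so that at this depth they equal $8$, $8$ and $\Theta+w_k+w_{k+1}-8$.

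The first cut puts one operand in the same half as the tile, and either choice is possible. That half transmits and the other half collapses. So the square carries $t_{0,0}$ plus the function of the chosen operand. The operands have equal shapes, so $\kappa$ and the curvatures do not depend on the choice.

*Release.* For $\mathsf R_u$, use a diagonal layout. In one quadrant place the sum of the operand and $t_{-1/2,1/2}$, with tension $w_{k+1}$. At the half above it,
$$W_T=\text{const}+(c_u+4)u^2+(c_v+4)v^2-v+\psi(u,v)\quad\text{on }\Omega^2.$$
This is decreasing in $v$. By (8), it is larger at $(-\epsilon,0)$ than at $(0,0)$. Convexity and separability therefore reduce (3) to $v'=v$ and $u'\in[-\epsilon,u]$.

In the opposite quadrant place $t_{1/2,-1/2}$ with tension $\Theta+w_k+w_{k+1}$. It cancels the term $-v$, and the square carries (9) for $\mathsf R_u\psi$. For $\mathsf R_v$, reverse the sign of $\zeta$ in both tiles.

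### E. The Whole Image

Filling the grid with tension $8$ gives (4). For (5), fill one quadrant with tension $w_0+w_1$. For each legal tree, the root function $W_T$ equals $Z_\psi$ on $\Omega^2$. By (8), it is larger on the boundary of $\Omega^2$ than at the center. By convexity its global minimum is attained in $\Omega^2$. Minimizing over legal trees gives (5).

The construction uses rational arithmetic and one square root per atom, which gives the stated running time. □

## Appendix E: Proof of Lemma 5

The atom $c(z^2-2zv)$ reads the single point $z$. A minimum of two such atoms, possibly equal, proves the case $i=0$.

Let $i\ge1$ and $n'=r^{i-1}$. Starting from length zero, we extend the length by $n'$ a total of $r$ times. Let $\mathcal C$ be the current code, with spacing $\Delta$. The extended code is
$$\mathcal C^+=\{z-j(\eta):z\in\mathcal C,\ \eta\in\{0,1\}^{n'}\},\qquad j(\eta)=\sum_{p=1}^{n'}\theta_p\eta_p,$$
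where $\theta_p\in\{0,\Delta\beta^p\}$. Thus $0\le j\le2\beta\Delta$, and the new spacing satisfies $\Delta^+\le\beta\Delta$.

**The formula.** We store $\eta$ in the other variable as
$$\chi(\eta)=-\rho-\sum_{p=1}^{n'}\eta_p\tau_{i-1}\beta^p\in[-2\rho,-\rho].$$
These points form a code of rank $i-1$. Its spacing $\Delta'$ satisfies $\Delta'^2\ge\tau_i/\beta$. Define

$$G^+=G_1+\mathsf R_u\big[A_1+\mathsf R_v[G_2+A_2]\big],\tag{10}$$

and let $c_1,c_2$ be the outer and inner release constants. They depend only on the shapes, which are fixed before any coefficients are chosen.

The formula $G_1$ reads $\mathcal C$ with strength $c$ and floor $\rho$. The formula $G_2$ reads $\mathcal C-\Delta/2$ with strength $c_2$ and floor $2\rho$. We build $A_1$ and $A_2$ from the respective expressions
$$2cj(v-\Delta/2)+(c+c^2/c_2)j^2\qquad\text{and}\qquad-2cjv.$$
Each is a sum over $(p,q)\in\{1,\dots,n'\}^2$ of terms that are affine in $v$ and depend only on $(\eta_p,\eta_q)$. Replace each term by a minimum over the assignments to these two bits, listing each assignment twice if $p=q$. The operand for an assignment is its affine term plus a reader in $u$ of the corresponding subcode of $\chi$. These readers exist by induction. We give them floor $2\rho$ and strength $c_1/(2n'^2)\ge1/N$.

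With balanced sums and minima, $A_1$ and $A_2$ have depth $h_{i-1}+O(i\log r)$. Each use of (10) adds a bounded depth. So $h_i\le h_{i-1}+O(i\log r+r)$, as required. Every inner reader has smaller depth and at most twice the floor, so its floor is admissible. The single-point atoms have coefficients at most $2N^2\beta$ in absolute value, and the other atoms at most $\tau_i$.

**Consistency of the bits.** The quantity $cv^2+G^+(u,v)$ is the minimum, over $u'\le u$ and $v'\le v$ in $\Omega$, of

$$[cv^2+G_1(u,v)]+[c_2v'^2+G_2(u',v')]+[c_1u'^2+A_1(u',v)+A_2(u',v')].\tag{11}$$

Put
$$\Gamma_\eta=2cj(v-v'-\Delta/2)+(c+c^2/c_2)j^2,\qquad j=j(\eta).$$
We claim that the last bracket of (11) is at least $\min_\eta\Gamma_\eta$.

Distribute $c_1u'^2$ equally among its $2n'^2$ terms, and choose a minimizing operand in each. If $u'$ is within $\Delta'/8$ of every chosen subcode, all choices agree with a single $\eta$, and (6) gives the claim. Otherwise one reader contributes at least $\Delta'^2/(64N)\ge2\tau_i$. For any choices, the affine terms sum in absolute value to at most $4N\beta\tau_i+8N^2\beta^2\tau_i^2\le\tau_i$. The claim follows in this case too.

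Conversely, the last bracket is at most $\Gamma_\eta$ when $u'=\chi(\eta)$ and $v,v'\ge-2\rho$.

**The inequality in (6).** Suppose that $v$ is within $\Delta/8$ of $z\in\mathcal C$, and that $v'$ is within $\Delta/8$ of $z'-\Delta/2$ with $z'\in\mathcal C$. Then $v'\le v$ gives $z'-z<\Delta$, so $z'\le z$. For some $\eta$, (11) is at least

$$\begin{aligned}&c(v-z)^2+c_2(v'-z'+\Delta/2)^2+\Gamma_\eta\\&\quad=c(v-z+j)^2+c_2(v'-z'+\Delta/2-cj/c_2)^2+2cj(z-z').\end{aligned}\tag{12}$$

This is at least $c\operatorname{dist}(v,\mathcal C^+)^2$.

If $v$ or $v'$ is not that close to its code, one of the first two brackets of (11) is at least $\Delta^2/(64N)$. Also $\Gamma_\eta\ge-cj\Delta$, because $v'\le v$. So (11) is at least
$$\frac{\Delta^2}{64N}-2N\beta\Delta^2\ge N\beta^2\Delta^2\ge c(\Delta^+/8)^2.$$

**Equality in (6).** Let $u\ge-\rho$, and let $v$ be within $\Delta^+/8$ of $z-j(\eta)$. Choose $u'=\chi(\eta)$ and $v'=z-\Delta/2+cj/c_2$. Both $|v-z|$ and $cj/c_2$ are at most $\Delta/8$. Hence $u'\le u$, $v'\le v$, and $u',v,v'\ge-2\rho$. The equality cases of the inner readers apply, so (11) is at most (12) with $z'=z$. That value is $c(v-z+j)^2=c\operatorname{dist}(v,\mathcal C^+)^2$. □
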